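# Sharp unlabeled sample complexity bounds for active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta showed that a target with splitting parameters $(\rho,\tau)$, in a class of VC dimension $d$, can be actively learned to error $\epsilon$ from $\tilde O\big(\frac{d}{\rho\tau}\log\frac1\epsilon\log\frac1{\epsilon\tau}\big)$ unlabeled points. Keeping his hypothesis and his label bound, we replace the two logarithms by essentially $\log\log(1/\tau)$. The double logarithm is necessary: for small $\rho$ we prove a lower bound that matches up to a constant factor. We also give a refinement of the splitting index that determines the unlabeled requirement of each individual problem to within $d$ times doubly logarithmic factors. It leads to the tradeoff between labels and unlabeled data for linear separators in fixed dimension under near-uniform distributions.

## 1 Introduction

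An active learner spends two resources. It draws a pool of unlabeled points, and it pays for the labels of some of them. Informative points may be rare, so a small label budget can force a large pool.

The basic general result on the two resources is Theorem 7 of Dasgupta [5]. Suppose the ball $B(h^*,4\Delta)$ around the target is $(\rho,\Delta,\tau)$-splittable for all $\Delta\ge\epsilon/2$ (definitions are in Section 2.2). Then error $\epsilon$ can be reached with probability $1-\delta$ using

$$\tilde O\Big(\frac{d}{\rho\tau}\log\frac1\epsilon\log\frac1{\epsilon\tau}\Big)\text{ unlabeled points and }\ \tilde O\Big(\frac{d}{\rho}\log\frac1\epsilon\log\frac1{\epsilon\tau}\Big)\text{ labels.}\tag{1}$$

Here $\tilde O$ hides $\mathrm{polylog}(d,1/\delta,1/\rho,\log\frac1\epsilon,\log\frac1\tau)$. The accompanying lower bound on the pool is only $1/\tau$. We know of no later work that improves the pool bound under this hypothesis.

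In this paper we study how large the pool has to be. Write

$$D=1+\frac{\log(1/\tau)}{\log(1/\rho)}.$$

Under the same hypothesis, and within the label bound (1), we show that at constant confidence

$$O\Big(\frac{d}{\rho\tau}\cdot\log(2D)\cdot\log\Big(2+\frac{\log D}{\log(1/\rho)}\Big)\Big)$$

unlabeled points suffice (Theorem 9). The last factor is at most triply logarithmic in $1/\tau$, and it is constant when $1/\rho$ is at least a fixed power of $dD$. In that range, for sufficiently small $\epsilon$ and $\tau$, we construct problems that need $\Omega(\frac{d}{\rho\tau}\log D)$ unlabeled points, even if polynomially more labels are allowed (Theorem 2).

Thus the factor $1/\rho$ is needed for some problems, though not for all. We distinguish the two kinds by a quantity we call the *yield* $\sigma$, which credits each point with the amount of splitting it does. Every problem needs $\Omega(1/\rho)$ labels or $\Omega(1/\sigma)$ unlabeled points, and a pool of size $O(\frac d\sigma\log\log\frac4\rho\log\log\frac4\sigma)$ suffices (Theorems 1 and 10). Section 3 applies these ideas to linear separators.

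The upper bounds rest on a way of choosing batches of queries. Every point that is exposed to a batch has the entropy of its label halved in expectation. So the regions whose pool points have been used up are also regions whose labels are nearly known.

## 2 Sample complexity bounds

### 2.1 Motivating examples

These examples are informal and are not used in the proofs.

**Thresholds.** Binary search needs a single pool of $O(1/\epsilon)$ points. The algorithm of [5] draws a new pool for every query. Reusing a pool is delicate in general, because later version spaces depend on it.

**Paths in a tree.** Let the inputs be the nodes of a tree of degree $b$ and depth $J$, each of mass $\sigma$, and let the hypotheses be root-to-leaf paths. If the pool contains the whole target path, $bJ$ labels identify it. If a node of the path is missing, the learner must search among grandchildren, which is far more expensive. Collecting all $J$ nodes takes about $(\log J)/\sigma$ draws, and $J$ can be about $\log(1/\sigma)/\log b$. This is where the double logarithm comes from.

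**Intervals.** Near the empty interval, both $\rho$ and $\tau$ are $O(\epsilon)$, so (1) asks for about $1/\epsilon^2$ points although $O(1/\epsilon)$ suffice. Two different configurations are responsible. A star of disjoint intervals has many useful points, each of which splits little. A single pair of intervals has few useful points, each of which splits it completely. The product $\rho\tau$ combines the worst features of both.

### 2.2 Basic definitions

Let $\mathbb P$ be a distribution on $\mathcal X$, and let $\mathcal H$ be a class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$. Put $\mathrm{dist}(h,h')=\mathbb P\{h\ne h'\}$, and let $B(h,r)$ be the closed ball in $\mathcal H$. Labels come from a target $h^*\in\mathcal H$.

An *$(n,k)$-learner* sees $n$ independent points from $\mathbb P$, adaptively requests at most $k$ of their labels, and outputs a classifier. It may be randomized. As in [5], it knows $\mathcal H$, $\mathbb P$ and the splitting parameters, and running time is ignored. In upper bounds, $\epsilon,\delta,\rho,\tau,\sigma$ lie in $(0,1/2]$. Logarithms are natural unless marked.

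An *edge* is a pair of hypotheses, and its length is their distance. A labeled point *eliminates* an edge if it contradicts at least one endpoint. For a finitely supported distribution $q$ on edges, let

$$s_q(x)=\min_{y\in\{0,1\}}q\{\text{edges eliminated by }(x,y)\}.$$

Fix $\mathcal S\subset\mathcal H$, and let $q$ range over such distributions on the edges of $\mathcal S$ longer than $\epsilon$.

- $\mathcal S$ is *$(\rho,\epsilon,\tau)$-splittable* if $\mathbb P\{s_q\ge\rho\}\ge\tau$ for every $q$ that is uniform on its support. This is the definition of [5].
- It is so *with weights* if the same holds for every $q$.
- It *has yield $\sigma$ at $(\rho,\epsilon)$* if $\mathbb E[s_q\mathbf 1(s_q\ge\rho)]\ge\sigma$ for every $q$.

Splittability with weights implies yield $\rho\tau$, but the yield can be much larger. For instance, $s_q(x)$ is at least the weight of the edges whose endpoints disagree at $x$, so $\mathbb Es_q\ge\epsilon$. Hence every set has yield $\epsilon/2$ at $(\epsilon/2,\epsilon)$, which is the right order for intervals.

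### 2.3 Lower bounds

The first bound applies to every problem. It refines the argument of [5, Theorem 2].

**Theorem 1** *Let $\rho,\sigma>0$, and suppose $\mathcal S$ does not have yield $\sigma$ at $(\rho,\epsilon)$. If an $(n,k)$-learner has error at most $\epsilon/2$ with probability at least $3/4$ on every target in $\mathcal S$, then $n\sigma+k\rho\ge1/2$.*

*Proof.* Take $q$ with $\mathbb E[s_q\mathbf 1(s_q\ge\rho)]<\sigma$, and answer each query $x$ with the label attaining $s_q(x)$. Queries with $s_q<\rho$ eliminate weight at most $k\rho$. The other queries eliminate at most the sum of $s_q\mathbf 1(s_q\ge\rho)$ over the pool, whose mean is at most $n\sigma$.

If an edge survives, the run is the same as under either endpoint, and the output fails for at least one of them. So on a random endpoint of a random edge, the learner fails with probability at least $(1-k\rho-n\sigma)/2$. ∎

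The second bound is for the worst case.

**Theorem 2** *For each integer $\beta\ge1$ there are $c,C>0$ with the following property. Suppose*

$$\rho\le c,\qquad d\ge C,\qquad \epsilon\le\rho^C,\qquad \tau\le\epsilon^2,\qquad dD\le\rho^{-\beta}.$$

*Then there are a distribution and a class of VC dimension at most $d$, which is $(\rho,\epsilon/2,\tau)$-splittable with weights, for which the following holds. Any $(n,k)$-learner with $k\le\rho^{-\beta}$ that has error at most $\epsilon$ with probability at least $1/2$ on every target satisfies*

$$n\ge c\,\frac{d}{\rho\tau}\log D.$$

*Proof.* We take $C$ large in terms of $\beta$, and then $c$ small. Note that $D\ge2C$.

*Construction.* Pick a prime $p\in[\frac1{6\rho},\frac1{3\rho}]$ and set

$$a=2\beta+1,\quad K=p^a,\quad m=2\Big\lfloor\frac{d-1}{2a}\Big\rfloor,\quad J=\Big\lfloor\frac{\log(1/\tau)}{2\log K}\Big\rfloor,\quad\gamma=\frac{36a\tau}{m}.$$

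Then $m<K$ and $D/(4a)\le J-1<J\le D$. Identify $\mathbb F_K$, as a set, with the polynomials of degree less than $a$ over $\mathbb F_p$. Take $m$ complete trees of depth $J$, with the children of each node indexed by $\mathbb F_K$, and fix distinct nonzero $\xi_1,\dots,\xi_m\in\mathbb F_K$.

A hypothesis consists of a polynomial $\Phi$ of degree at most $m/2$ over $\mathbb F_K$ and a root-to-leaf path in each tree. The first $J-1$ steps of each path are arbitrary. The last step in tree $j$ is $\Phi(\xi_j)$. The *color* of the hypothesis is $\Phi(0)$. This is Shamir's secret sharing [15]: for uniform $\Phi$, any $m/2$ last steps are jointly independent of the color.

There are three kinds of input point.

- Each color has a point of mass $2\epsilon$, positive exactly for hypotheses of that color.
- Each internal node $v$ owns a *child point* of mass $\gamma$ for each of its children, positive exactly when the path visits that child.
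- Each internal node $v$ owns *hints* $(v,u,z)$ for $u,z\in\mathbb F_p$, each of mass $\gamma/p^2$. A hint is positive exactly when the path goes from $v$ to a child $g$ with $g(u)=z$.

The total mass is at most $2K\epsilon+4mK^J\gamma\le2K\epsilon+144a\sqrt\tau\le1$. The remainder goes on a point that is always negative.

*Dimension.* Consider a shattered set within one tree. It can be labeled all positive, so its owners lie on one path. A positive label with a deeper owner determines the labels with shallower owners, so there is only one owner. The child of that owner is determined by one positive child point or by $a$ positive hints. Hence the set has size at most $a$. No two color points are shattered, so the VC dimension is at most $ma+1\le d$.

*Splittability.* Hypotheses of one color are within distance $4mJ\gamma=144aJ\tau\le\epsilon/2$. So the endpoints of a longer edge have different colors, and their last steps differ in at least $m/2$ trees.

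Let $q$ be a distribution on such edges, and let $\mu$ be the law of a random endpoint. Then $s_q(x)\ge\min_y\mu\{h(x)=y\}$. By averaging, in at least $m/3$ trees the endpoints reach different leaves with $q$-probability at least $1/4$. In such a tree every leaf has $\mu$-mass at most $7/8$. Let $v$ be the deepest node of mass greater than $7/8$, and let $w_g\le7/8$ be the masses of its children.

If some $w_g\ge1/p$, its child point has $s_q\ge1/p\ge\rho$. Otherwise take a uniform hint $(v,u,z)$, and let $Y=\sum_gw_g\mathbf 1(g(u)=z)$ be the probability under $\mu$ that it is positive. Distinct polynomials agree at fewer than $a$ arguments, so

$$\frac7{8p}\le\mathbb EY\le\frac1p,\qquad\mathbb EY^2\le\frac1p\sum_gw_g^2+\frac{a-1}{p^2}\le\frac a{p^2}.$$

The Paley–Zygmund inequality gives $\Pr(Y\ge\frac1{3p})\ge\frac1{6a}$, and Markov's inequality gives $\Pr(Y>\frac12)\le\frac2p\le\frac1{12a}$. In either case the tree contains mass at least $\gamma/(12a)$ on which $s_q\ge\rho$. Over $m/3$ trees this adds up to $\tau$.

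*Hardness.* Choose the target uniformly. Let $n'=\frac{p}{2\gamma}\log D$, and suppose $n\le n'/2$. Except with probability $4/n'$, the learner's pool is part of a pool whose size is Poisson with mean $n'$. We work with this larger pool.

Call step $i<J$ of a target path *blind* if the pool contains no positive hint owned by the node that the step leaves. These hints have total mass $\gamma/p$, so steps are blind independently with probability $D^{-1/2}$. Call a tree *open* if it has no blind step. This has probability at most $e^{-\sqrt D/(4a)}\le1/20$. So more than $m/2$ trees are open with probability at most $1/10$.

Condition on the pool, the learner's coins, the set of open trees with their full paths, and the path in each other tree up to the node $v_j$ at which its first blind step begins. Simulate the learner, answering correctly on points owned by nodes whose next step has been revealed, and answering negatively elsewhere.

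Say that a query *names* a child $g$ of $v_j$ if it is the child point of $g$, or is owned by a node in the subtree rooted at $g$. A query to a color point names that color. The output names the color of any hypothesis within $\epsilon$ of it. There is at most one such color, because different colors are at least $4\epsilon$ apart.

All hints of $v_j$ in the pool are negative. So unless the simulation names a true child or the true color, it coincides with the real run, and that run fails.

For a given tree, let $A_i$ be the set of choices for step $i$ that would be blind. It is determined by the pool and the earlier steps. If $i$ is the first blind step, that step is conditionally uniform on $A_i$. Hence the true child is named with probability at most

$$\sum_{i<J}\mathbb E\Big[\mathbf 1(\text{step }i\in A_i)\,\frac k{|A_i|}\Big]\le\frac{Jk}K.$$

If at most $m/2$ trees are open, the color is conditionally uniform. The success probability is therefore at most

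$$\frac4{n'}+\frac1{10}+\frac{mJk+k+1}K<\frac12,$$

since $mJk\le\rho^{-2\beta}$ and $K\ge(6\rho)^{-2\beta-1}$. Thus $n>n'/2=\frac{pm}{144a\tau}\log D$, as required. ∎

### 2.4 Upper bound

We first treat a target drawn from a known prior, and later remove the prior by the minimax theorem.

For a finitely supported distribution $\mu$ on $\mathcal H$, define

$$r_\mu(x)=\min_y\mu\{h:h(x)=y\},\qquad H_\mu(x)=\mathsf h(r_\mu(x)),\qquad E_\mu(R)=\int_RH_\mu\,d\mathbb P,$$

where $\mathsf h$ is the binary entropy function. Call $\mu$ *settled* if $\mu(B(g,\epsilon/2))\ge0.9$ for some $g$ in its support. For $0<a,\sigma\le b\le1/2$, call $\mathcal G\subset\mathcal H$ *$(a,b,\sigma)$-informative* if every unsettled $\mu$ on $\mathcal G$ satisfies

$$\mathbb E\big[\min(r_\mu,b)\,\mathbf 1(r_\mu\ge a)\big]\ge\sigma.\tag{2}$$

Fix such a $\mathcal G$, and assume for now that $a\ge\sigma$. Set

$$\ell=1+\log_2\frac{\log a}{\log b},\qquad D_0=\frac{\log\sigma}{\log b},\qquad m=\frac{64d\ell}\sigma,\qquad\Sigma(t)=d\log\big(e(1+t/d)\big).$$

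By Sauer's lemma, $\mathcal H$ has at most $\binom{t+d}d\le e^{\Sigma(t)}$ labelings of $t$ points. The function $\Sigma$ is increasing and concave.

Let $\pi$ be a prior on a finite set $F\subset\mathcal G$. Merge the points that $F$ cannot distinguish and discard null classes. We may then treat $\mathcal X$ as finite, with all masses positive.

The first lemma finds a region whose pointwise entropies add up to much more than Sauer's lemma permits jointly.

**Lemma 3** *For every unsettled $\mu$ on $F$ there is $R\subset\{r_\mu\ge a\}$ with*

$$mE_\mu(R)\ge64d\log(1/b)\qquad\text{and}\qquad mE_\mu(R)\ge4\Sigma(m\mathbb P(R)).$$

*Proof.* Let $u=\min(r_\mu,b)$. Partition $\{r_\mu\ge a\}$ into at most $\ell$ sets of the form $\{\nu\le\log(1/u)<2\nu\}$, where $\nu=2^i\log(1/b)$ and $i\ge0$. By (2), one of these sets, $R$, has $z:=\frac md\int_Ru\,d\mathbb P\ge64$.

On $R$ we have $H_\mu\ge u\log(1/u)\ge\nu u$, so $mE_\mu(R)\ge dz\nu$. This gives the first inequality. Also $m\mathbb P(R)\le dze^{2\nu}$, so

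$$4\Sigma(m\mathbb P(R))\le4d(1+\log(2z)+2\nu)\le dz\nu,$$

because $z\ge64$ and $\nu\ge\log2$. ∎

For $\phi:\mathcal X\to[0,\infty)$, a *$\phi$-batch* is a random set $A$ containing each $x$ independently with probability $1-e^{-\phi(x)\mathbb P(x)}$. Draw $h\sim\mu$ independently of $A$, and let $\mu'$ be the posterior given $A$ and $h|_A$. The *gain* $\mathcal I(\phi)$ is the entropy of $h|_A$ for fixed $A$, averaged over $A$. By Sauer's lemma and Jensen's inequality,

$$\mathcal I(\phi)\le\Sigma\Big(\sum_x\mathbb P(x)\phi(x)\Big).\tag{3}$$

The next lemma is the main step. Part (i) will control the labels, and part (ii) the pool.

**Lemma 4** *Suppose $H_\mu>0$ on $R$ and $mE_\mu(R)\ge2\Sigma(m\mathbb P(R))$. Then there is a nonzero $\phi:\mathcal X\to[0,m]$, vanishing outside $R$, such that*

*(i) $\mathcal I(\phi)=\frac12\sum_x\mathbb P(x)\phi(x)H_\mu(x)$;*

*(ii) $\mathbb EH_{\mu'}(x)\le\frac12H_\mu(x)$ for every $x$ with $\phi(x)>0$.*

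*Proof.* On $[0,m]^R$ consider the smooth function

$$G(\phi)=\mathcal I(\phi)-\tfrac12\sum_x\mathbb P(x)\phi(x)H_\mu(x).$$

The derivative of $\Pr(x\in A)$ with respect to $\phi(x)$ is $\mathbb P(x)\Pr(x\notin A)$. Adding $x$ to a set raises the joint entropy by the conditional entropy of $h(x)$ given the other labels. Since $H_{\mu'}(x)=0$ when $x\in A$, it follows that

$$\frac{\partial G}{\partial\phi(x)}=\mathbb P(x)\Big(\mathbb EH_{\mu'}(x)-\tfrac12H_\mu(x)\Big).$$

At the origin, $G=0$ and all these derivatives are positive. So $G>0$ at all other points of the box near the origin. By (3), $G(m\mathbf 1_R)\le0$. Hence $\{\phi\ne0:G(\phi)\le0\}$ is nonempty and compact.

Choose a member minimizing $\sum_x\phi(x)$. Slightly lowering any positive coordinate makes $G$ positive. Therefore $G(\phi)=0$, and the derivative in each positive coordinate is at most zero. These statements are (i) and (ii). ∎

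Let $K=\lceil\log_2D_0\rceil+5$ and $N=(K+1)m$. In the following procedure, the clock $T(x)$ records how much of the pool has been used at $x$.

> Draw a Poisson($N$) number of points, and give each an independent uniform stamp in $[0,N]$.
>
> Set $\mu=\pi$ and $T\equiv0$. While $\mu$ is unsettled:
>
> 1. Take $R$ from Lemma 3, and let $R'=\{x\in R:T(x)\le Km\}$.
> 2. If $E_\mu(R')<E_\mu(R)/2$, give up.
> 3. Take $\phi$ from Lemma 4 applied to $R'$.
> 4. Query each $x$ that has a copy stamped in $(T(x),T(x)+\phi(x)]$.
> 5. Add $\phi$ to $T$, and condition $\mu$ on the answers.
>
> Return a $g\in F$ with $\mu(B(g,\epsilon/2))\ge0.9$.

Choices are made by fixed rules. Lemma 4 applies in step 3 because $mE_\mu(R')\ge2\Sigma(m\mathbb P(R))\ge2\Sigma(m\mathbb P(R'))$. No clock ever exceeds $N$.

**Lemma 5** *If $h^*\sim\pi$, the procedure stops almost surely. It requests at most $36d\log(1/\sigma)/\mathsf h(a)$ labels in expectation. It gives up with probability at most $0.02$, and it returns a hypothesis of error greater than $\epsilon/2$ with probability at most $0.1$.*

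*Proof.* The stamps of the different points $x$ form independent Poisson processes with rates $\mathbb P(x)$. A history of batches and answers determines $T$. Whether that history occurs depends only on $h^*$ and on the stamps at or below $T$. So, given the history, the next batch is a $\phi$-batch independent of $h^*$, and $\mu$ is the posterior of $h^*$. This proves the last claim.

By Lemma 4(ii), each batch is nonempty with probability at least $1/2$. A nonempty batch shrinks the support of $\mu$, so the procedure stops almost surely.

*Information.* Let $\mathcal I_t$ be the gain in round $t$, taken to be zero after stopping. By the chain rule, $\sum_{s\le t}\mathbb E\mathcal I_s$ is the mutual information between $h^*$ and the first $t$ rounds. Those rounds are a function of the stamped pool and its labels, and the stamped pool is independent of $h^*$. Hence $\sum_t\mathbb E\mathcal I_t\le\Sigma(N)$.

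Since $a\ge\sigma$, we have $\ell\le1/\sigma$. Therefore

$$\Sigma(N)\le d\big(6+\log(K+1)+2\log\tfrac1\sigma\big)\le d(9+K+2D_0)\log\tfrac1b\le18d\log\tfrac1\sigma.\tag{4}$$

*Labels.* A batch has expected size at most $\sum_x\mathbb P(x)\phi(x)$. By Lemma 4(i), this is at most $2\mathcal I_t/\mathsf h(a)$. Summing and using (4) gives the label bound.

*Giving up.* Consider the potential

$$\Psi=\sum_x\mathbb P(x)\big(2^{T(x)/m}-1\big)H_\mu(x),$$

which starts at zero. In any round, a term with $\phi(x)=0$ does not increase in expectation, by concavity of entropy. If $0<\phi(x)\le m$, then, suppressing $x$,

$$2^{(T+\phi)/m}-1=2^{\phi/m}(2^{T/m}-1)+(2^{\phi/m}-1)\le2(2^{T/m}-1)+\phi/m.$$

By Lemma 4(ii), such a term increases in expectation by at most $\mathbb P(x)\phi(x)H_\mu(x)/(2m)$. By Lemma 4(i), these increases sum to $\mathcal I_t/m$. Fatou's lemma and (4) show that the final value of $\Psi$ has mean at most $18dD_0\log(1/b)/m$.

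If the procedure gives up, then

$$\Psi\ge(2^K-1)E_\mu(R\setminus R')\ge31D_0\cdot32d\log(1/b)/m$$

by Lemma 3. By Markov's inequality, this has probability at most $18/992<0.02$. ∎

We now remove the prior and the assumption $a\ge\sigma$.

**Proposition 6** *If $\mathcal G$ is $(a,b,\sigma)$-informative, some $(n,k)$-learner has error at most $\epsilon$ with probability at least $1-\delta$ on every target in $\mathcal G$, where*

$$n=O\Big(\frac{d\ell}\sigma\log(2D_0)\log\frac1\delta\Big),\qquad k=O\Big(\frac{d\log(1/\sigma)}{a\log(1/a)}\log\frac1\delta+\log^2\frac1\delta\Big).$$

*Proof.* Points with $r_\mu<\sigma/2$ contribute at most $\sigma/2$ to (2). So we may replace $(a,\sigma)$ by $(\max(a,\sigma/2),\sigma/2)$, at a constant-factor cost, and assume $a\ge\sigma$.

We may also assume $\epsilon\ge\sigma$. Indeed, applying (2) to the uniform distribution on two hypotheses shows that every distance in $\mathcal G$ is at most $\epsilon/2$ or at least $2\sigma$. Our output will lie in $\mathcal G$, so if $\epsilon<\sigma$ it suffices to reach error $\sigma$. Raising $\epsilon$ preserves informativeness.

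*Constant confidence.* Let $n_0=\lceil2N\rceil$. VC classes are totally bounded, so there is a finite $F\subset\mathcal G$ covering $\mathcal G$ at radius $\min(\epsilon/10,1/(20n_0))$. For any prior on $F$, abandon the procedure if it needs more than $n_0$ points, or more than 50 times the label bound of Lemma 5. These events have probability at most $0.01$ and $0.02$. The resulting learner has error at most $\epsilon/2$ with probability at least $0.85$.

On the merged space, there are only finitely many deterministic learners with these budgets and with outputs in $F$. By the minimax theorem, one mixture of them succeeds with probability at least $0.85$ on every target in $F$. A target in $\mathcal G$ agrees with its representative in $F$ on the whole pool with probability at least $0.95$. So the mixture has error at most $0.6\epsilon$ with probability at least $0.8$ on every target in $\mathcal G$.

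*Amplification.* Make $t=O(\log(1/\delta))$ independent runs. With probability at least $1-\delta/2$, more than half the outputs have error at most $0.6\epsilon$. Keep the outputs that lie within $1.2\epsilon$ of more than half the outputs. On this event, all outputs of error at most $0.6\epsilon$ are kept, and every kept output has error at most $1.8\epsilon$.

Draw $M=O(\epsilon^{-1}\log(t/\delta))$ new points, and query those on which the kept outputs disagree, stopping if there are more than $4\epsilon tM$. Return a kept output with the fewest mistakes on these points. It also has the fewest mistakes on all $M$ points.

By Chernoff bounds, the following hold with probability at least $1-\delta/2$. The query limit is not exceeded. Outputs of error at most $0.6\epsilon$ make fewer than $0.8\epsilon M$ mistakes, and outputs of error greater than $\epsilon$ make more. This stage uses $O(\sigma^{-1}\log(1/\delta))$ points and $O(\log^2(1/\delta))$ labels. ∎

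It remains to derive (2) from splittability. There are two obstacles: a posterior puts unequal weights on edges, and the hypothesis concerns only balls. We take them in turn.

**Lemma 7** *Let $\mathcal S$ be $(\rho,\Delta,\tau)$-splittable, and let $q$ be a finitely supported distribution on its edges longer than $\Delta$. There are at most $W=O(\log(D/\rho))$ sets $R_j$ with $\mathbb P(R_j)\ge\tau/4$, and weights $\alpha_j\ge0$ with sum in $[1/2,1]$, such that*

$$s_q\ge\frac\rho2\sum_j\alpha_j\mathbf 1_{R_j}.$$

*Proof.* Let $t=\lceil\frac6\rho\log\frac4\tau\rceil$ and $W=\lceil\log_2(2t^2)\rceil$. Call an edge light if its weight is at most $2^{-W}$.

Suppose the light edges have total weight less than $1/2$. Divide the others into $W$ classes, within each of which weights differ by a factor of at most two. Let $\alpha_j$ be the weight of a nonempty class $j$. Let $R_j$ be the set of points at which either label eliminates at least a $\rho$ fraction of its edges, and hence weight at least $\rho\alpha_j/2$. Then $\mathbb P(R_j)\ge\tau$, and summing over classes gives the claim.

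Otherwise let $q'$ be $q$ conditioned on the light edges. Its weights are at most $1/t^2$, so $t$ independent draws from it are distinct with probability at least $1/2$. Thus, with probability at least $\tau/2$ over the draws and $x\sim\mathbb P$, either label of $x$ eliminates at least $\rho t$ draws. For a fixed $x$ with $s_{q'}(x)<\rho/2$, a Chernoff bound shows that this has probability at most $e^{-\rho t/6}\le\tau/4$. So $R_1=\{s_{q'}\ge\rho/2\}$ has mass at least $\tau/4$. Take $\alpha_1=1/2$. ∎

**Lemma 8** *Let $\mathcal G$ consist of all $h$ such that $B(h,4\Delta)$ is $(\rho,\Delta,\tau)$-splittable for every $\Delta\ge\epsilon/2$. Then $\mathcal G$ is*

$$\Big(\frac{\rho}{480LW},\ \rho,\ \frac{\rho\tau}{1920}\Big)\text{-informative, where }L=O\Big(\log\frac1{\max(\epsilon,\tau)}\Big).$$

*Proof.* Let $\mu$ be unsettled, and draw $g,h,h'$ independently from it. The longest side of this triangle exceeds $\epsilon/2$ with probability at least $0.1$. By symmetry, with probability at least $1/30$ the side $\{h,h'\}$ is a longest side and exceeds $\epsilon/2$. Fix $g$ in the support for which this event has conditional probability at least $1/30$.

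Group the pairs in this event by length, using the ranges $(\Delta_i,4\Delta_i]$ with $\Delta_i=4^i\epsilon/2$. Both endpoints of a pair in group $i$ lie in $B(g,4\Delta_i)$. Splittability applied to a single edge shows that each such pair has length at least $\tau$. So the number of nonempty groups is at most an $L$ of the stated order.

Let $w_i$ be the probability of group $i$, and let $q_i$ be its conditional law. The majority label at $x$ eliminates the random pair $\{h,h'\}$ with probability at most $2r_\mu(x)$. By Lemma 7,

$$2r_\mu\ge\sum_iw_is_{q_i}\ge\frac\rho2\sum_j\alpha_j\mathbf 1_{R_j}.$$

The last sum has at most $LW$ terms, each $\mathbb P(R_j)$ is at least $\tau/4$, and $1/60\le\sum_j\alpha_j\le1$.

Discard the terms with $\alpha_j<1/(120LW)$, and let $u=\frac\rho4\sum_j\alpha_j\mathbf 1_{R_j}$ over those that remain. Then $u\le\min(r_\mu,\rho)$, every nonzero value of $u$ is at least $\rho/(480LW)$, and $\mathbb Eu\ge\rho\tau/1920$. ∎

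**Theorem 9** *Given $\epsilon,\delta,\rho,\tau$, there is a learner with the following guarantee. If $B(h^*,4\Delta)$ is $(\rho,\Delta,\tau)$-splittable for all $\Delta\ge\epsilon/2$, it returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$, using*

$$\#\,\text{unlabeled points}=O\Big(\frac d{\rho\tau}\,\log(2D)\,\log\Big(2+\frac{\log D}{\log(1/\rho)}\Big)\log\frac1\delta\Big),$$

$$\#\,\text{labels}=O\Big(\frac{dD}\rho\,\log\frac1\epsilon\,\log\frac D\rho\,\log\frac1\delta+\log^2\frac1\delta\Big).$$

*Proof.* Combine Lemma 8 with Proposition 6. Here $D_0=O(D)$ and $\log(1/\sigma)/\log(1/a)=O(D)$. Since $L=O(D\log(1/\rho))$, we have $\log(480LW)=O(\log(D/\rho))$. Hence $\ell=O\big(\log(2+\frac{\log D}{\log(1/\rho)})\big)$. ∎

Since $D\log(D/\rho)=\tilde O(\log(1/\tau))$, the label bound lies within (1).

To compare with Theorem 2, note that the class constructed there satisfies the hypothesis of Theorem 9 at every target. Fix $\delta=1/2$, and suppose $\tau\le\epsilon^2$ and $dD\le\rho^{-\beta_0}$ for a fixed integer $\beta_0$. For small $\rho$, Theorem 9 then uses at most $\rho^{-2\beta_0-2}$ labels and $O(\frac d{\rho\tau}\log(2D))$ points. Under its remaining conditions, Theorem 2 with $\beta=2\beta_0+2$ shows that this pool size is optimal up to a constant.

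Global hypotheses give simpler bounds.

**Theorem 10** *In each of the following cases, some $(n,k)$-learner has error at most $\epsilon$ with probability at least $3/4$ on every target in $\mathcal S$.*

*(i) If $\mathcal S$ is $(\rho,\epsilon/2,\tau)$-splittable with weights, then*

$$n=O\Big(\frac d{\rho\tau}\log(2D)\Big),\qquad k=O\Big(\frac{dD}\rho\Big).$$

*(ii) If $\mathcal S$ has yield $\sigma$ at $(\rho,\epsilon/2)$, then*

$$n=O\Big(\frac d\sigma\log\log\frac4\rho\,\log\log\frac4\sigma\Big),\qquad k=O\Big(\frac d\rho\cdot\frac{\log(1/\sigma)}{\log(1/\rho)}\Big).$$

*Proof.* For unsettled $\mu$, let $q$ be the law of two independent draws, conditioned on their distance exceeding $\epsilon/2$. This condition has probability at least $0.1$, so $r_\mu\ge s_q/20$ as in Lemma 8. Thus $\mathcal S$ is $(\frac\rho{20},\frac\rho{20},\frac{\rho\tau}{20})$-informative in case (i), and $(\frac\rho{20},\frac12,\frac\sigma{20})$-informative in case (ii). Apply Proposition 6. ∎

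Theorems 1 and 10(ii) bracket the pool size of each individual problem, up to a constant factor in the accuracy. Their gap is $d$ times two double logarithms. The corresponding gap in [5] is $d/\rho$ times two logarithms, which can be polynomial in $1/\epsilon$ even for fixed $d$.

## 3 Example: linear separators under near-uniform distributions

Let $\mathcal H$ consist of the homogeneous separators $\mathbf 1(\langle w,x\rangle\ge0)$ in $\mathbb R^d$, identified with unit vectors $w$. Let $\mathbb U$ be uniform on the unit sphere, and suppose $\lambda^{-1}\mathbb U\le\mathbb P\le\lambda\mathbb U$. Dasgupta showed that polylogarithmically many labels suffice with a pool of about $\lambda^2/\epsilon$ points. We show that the factor $\lambda^2$ is needed, and we find the rate at which extra labels reduce it.

In this section $d\ge3$ is fixed, constants may depend on it, and $\kappa=d/(d-2)$.

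**Theorem 11** *For an integer $2\le k\le1/\epsilon$, let $n_k=\epsilon^{-1}(1+\lambda^2k^{-\kappa})$. Consider learning every target to error $\epsilon$ with probability $3/4$.*

*(i) For every such $\mathbb P$, it suffices to use $O(k\log n_k)$ labels and $O(n_k(\log\log4n_k)^2)$ unlabeled points.*

*(ii) There is $c>0$ such that, if $\lambda\ge2$ and $k\le c\min\{1/\epsilon,(\lambda/\epsilon)^{1/\kappa}\}$, then for some such $\mathbb P$ every learner using $k$ labels needs $\Omega(n_k)$ unlabeled points.*

We use two known facts.

First, under $\mathbb U$ the class is $(1/4,\Delta,\Omega(\Delta))$-splittable for every $\Delta$ [5, Theorem 10]. This also holds with weights. For rational weights, repeat each edge and perturb the copies so that they are distinct. The perturbation changes labels on a set of arbitrarily small measure. General weights follow by taking limits.

Second, a *cap* of a convex body is its intersection with a halfspace. For a convex body of volume $V$ in $\mathbb R^{d-1}$ and $0<v\le V$, the union of all caps of volume at most $v$ has volume $O(V^{1-2/d}v^{2/d})$. This is the wet-part bound of Bárány and Larman [3]; see also [2].

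*Proof of (i).* Let $\mu$ be unsettled. Put $a=1/(800dk)$ and $Y=\mathbb E_{\mathbb P}[r_\mu\mathbf 1(r_\mu\ge a)]$. By Proposition 6 with $b=1/2$, it suffices to show that $Y=\Omega(1/n_k)$.

Let $\theta>0$ be the least angle such that $\mu$-mass at least $0.99$ lies within angle $\theta$ of some $g$ in the support. Two independent draws are more than $\theta/2$ apart with probability at least $0.01$. The first fact gives $\mathbb U\{r_\mu\ge1/800\}=\Omega(\theta)$, so

$$Y=\Omega(\theta/\lambda).\tag{5}$$

We claim that, outside a set of hypotheses $h$ of $\mu$-mass at most $0.02$,

$$\mathbb U\{x:r_\mu(x)<a\text{ and }h(x)\text{ is the minority label}\}\le C_1\theta k^{-\kappa}.\tag{6}$$

By the symmetry $x\mapsto-x$, it suffices to treat points with $\mu\{h(x)=0\}<a$. Let $Z$ be the convex cone they generate. By Carathéodory's theorem, every $x\in Z$ has $\mu\{h(x)=0\}<da<1/2$. In particular, some hypothesis within angle $\theta$ of $g$ labels $x$ positive. If another such hypothesis labels $x$ negative, then $|\langle g,x\rangle|\le\theta\|x\|$.

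Take $g=e_d$ and project radially onto the surface of $[-1,1]^d$, which distorts measures by a bounded factor. On each facet, the part of $Z$ with $|x_d|\le\theta\sqrt d$ is convex and has $(d-1)$-dimensional volume $O(\theta)$. Let $C_h$ be its negative part under $h$.

Whenever $C_h$ has volume greater than $v$, choose within it a cap of volume exactly $v$. Any point lies in the chosen cap with $\mu$-probability at most $da$. Integrating over the union of these caps and using the second fact gives

$$v\cdot\mu\{h:\mathrm{vol}(C_h)>v\}=O\big(a\,\theta^{1-2/d}v^{2/d}\big).$$

For $v$ a large constant times $\theta k^{-\kappa}$, the probability on the left is at most $0.01/(2d)$. Summing over the $2d$ facets, and excluding hypotheses farther than $\theta$ from $g$, proves (6).

If $C_1\lambda\theta k^{-\kappa}>\epsilon/8$, then (5) gives $Y=\Omega(\epsilon k^\kappa/\lambda^2)$. Otherwise, with probability at least $0.06$, two independent draws are at $\mathbb P$-distance greater than $\epsilon/2$ and both satisfy (6). They then disagree on $\mathbb P$-mass at least $\epsilon/4$ within $\{r_\mu\ge a\}$. Two draws disagree at $x$ with probability at most $2r_\mu(x)$, so $Y=\Omega(\epsilon)$. In both cases $Y=\Omega(1/n_k)$. ∎

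*Proof of (ii).* Let $M=8k$. Choose unit vectors $u_1,\dots,u_M\in\mathbb R^{d-1}$ at pairwise angles greater than $2\psi$, where $\psi=\Theta(M^{-1/(d-2)})$. Represent points of the sphere, apart from the poles, as positive multiples of $(z,t)$ with $\|z\|=1$. For $|t|\le1$, the measure $\mathbb U$ is comparable to $dz\,dt$. Define

$$h_0=\mathbf 1(t\ge0),\qquad h_i=\mathbf 1(t\ge\theta\langle u_i,z\rangle).$$

These hypotheses all agree outside the band $|t|\le\theta$. On the set $\{\theta\cos\psi<t<\theta\langle u_i,z\rangle\}$, only $h_i$ is negative. This set has measure $\Omega(\theta\psi^d)=\Omega(\theta k^{-\kappa})$. Take $\theta$ to be a large constant times $\epsilon k^\kappa/\lambda$, so that the set has a subset $A_i$ with $\mathbb U(A_i)=3\epsilon/\lambda$. For small $c$, we have $\theta\le1$, the band has measure at most $1/4$, and $3\epsilon M\le1/4$.

Give $\mathbb P$ density $\lambda$ on the sets $A_i$, density $1/\lambda$ on the rest of the band, and constant density elsewhere. That constant lies in $[1/2,4/3]$, so $\mathbb P$ is within a factor $\lambda$ of uniform.

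Let $q$ be uniform on the edges $\{h_0,h_i\}$, each of length at least $3\epsilon$. Then $s_q\le1/M$ on every $A_i$, and $s_q=0$ outside the band. With $\rho=1/(4k)$,

$$\mathbb E[s_q\mathbf 1(s_q\ge\rho)]=O(\theta/\lambda)=O(\epsilon k^\kappa/\lambda^2).$$

Theorem 1 gives $n=\Omega(\lambda^2k^{-\kappa}/\epsilon)$. Applying it to a single edge of length $3\epsilon$ also gives $n=\Omega(1/\epsilon)$. ∎

## 4 Related work and open problems

The splitting framework is due to Dasgupta [5]. Hanneke [8] surveys it, Hanneke and Yang [10] relate it to the star number, and Balcan and Hanneke [1] extend it to bounded noise. Tosh and Dasgupta [17] apply splitting to edges sampled from a posterior, and they group edges by length, as we do in Lemma 8. The splitting algorithms of [1, 5, 17] draw about $1/\tau$ fresh points for each point they select. Sabato and Hess [14] show that pool-based learners can need much less unlabeled data than stream-based ones. In supervised learning, the logarithm in the sample size can be removed altogether [9]. Theorem 2 shows that this is not possible here.

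Several ingredients of our upper bound are familiar. Querying uncertain points under a prior, and bounding the total information by Sauer's lemma, go back to [4, 7, 11]. The saving of $\log(1/\rho)$ in the label bounds parallels one known for membership queries [12]. The closest precursor of the yield is in the work of Price and Zhou [13]. To handle adversarial noise, they average the minority probability over a query distribution whose density is penalized. Their learner may query arbitrary points, so they give no pool bound. To our knowledge, the batch rule of Lemma 4 and the clock potential of Lemma 5 are new.

For linear separators, Diakonikolas, Kane and Ma [6] prove pool-dependent label lower bounds for non-homogeneous Gaussian halfspaces. Sharma [16] studies when pools can replace membership queries, and obtains the exponent $(d-2)/d$, our $1/\kappa$, for certain heavy-tailed distributions.

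Some questions remain. Theorem 2 requires $1/\rho$ to be at least a fixed power of $dD$. For constant $\rho$, we have not determined whether any dependence on $\log\log(1/\tau)$ is needed, and a pool of size $O(d/\tau)$ may suffice. We do not know whether the triple logarithm in Theorem 9 can be removed, and we have not optimized the dependence on $\delta$. Finally, our learner comes from a minimax argument and uses knowledge of $\mathbb P$. It would be valuable to reach the same pool size with an explicit rule that sees only the pool.
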